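# LEPSKI'S METHOD AS AN APPROXIMATE MINIMIZATION: A SHORT PROOF OF BIRGÉ'S THEOREM

Claude

*Autonomous unpublished manuscript*

Birgé (2001) proved that, in Gaussian white noise, a version of Lepski's method selects among nested projection estimators with a risk bounded by a constant times the smallest risk in the family. We give a short proof of this theorem. The selected index nearly minimizes a Mallows-type criterion, and one Laplace transform shows that this criterion controls both the loss and the dimension. The argument needs fewer assumptions than the original one and also yields the asymptotic optimality of the method.

*AMS subject classifications:* Primary 62G07; Secondary 62G20.

*Keywords and phrases:* Lepski's method, Mallows' $C_p$, oracle inequality, projection estimators.

## 1 Introduction

This note has two goals. The main one is to prove Theorem 4.1 of Birgé (2001) by an elementary argument of about a page. The other is to show that most of the hypotheses of that theorem can be dropped.

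We begin with the setting. One observes

$$dY_\varepsilon(x)=s(x)\,dx+\varepsilon\,dW(x),\qquad 0\le x\le 1,\tag{1.1}$$

where $s\in\mathbb L_2([0,1])$ is unknown, $\varepsilon>0$ is known and $W$ is a standard Brownian motion. Given estimators $\hat s_1,\hat s_2,\dots$ of increasing variance, the method of Lepskii (1990, 1991) retains the first one that is close enough to all its successors. For projection estimators on nested spaces, Birgé showed that suitable thresholds produce an estimator $\tilde s$ such that

$$\mathbb E\big[\|\tilde s-s\|^2\big]\le C\inf_m\mathbb E\big[\|\hat s_m-s\|^2\big]\qquad\text{for all } s \text{ and all }\varepsilon>0.\tag{1.2}$$

His proof compares the selected index with a deterministic, nearly optimal one. This leaves four expectations to be bounded separately, by means of upper and lower deviation inequalities for noncentral $\chi^2$ variables, moment bounds, Hölder's inequality and a recursive division of the indices into blocks. Related rules for other problems have since been studied by Laurent, Ludeña and Prieur (2008) and by Spokoiny and Willrich (2015). They too work with a deterministic reference index, and with thresholds large enough for many deviation bounds to hold at once.

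We compare the selected index with a random one instead, namely the minimizer of a penalized least squares criterion. This minimizer always passes Lepski's tests, so the selected index never exceeds it. There is then no overshoot to control and no probability of rejection to estimate. The only probabilistic tools we need are the Laplace transforms of the normal and central $\chi^2$ distributions, together with the law of large numbers for the existence of the estimator.

The ingredients have clear precedents. In his concluding section, Birgé (2001) notes that Pythagoras' theorem turns the $C_p$ of Mallows (1973) into a rule of Lepski's type. Our starting point is the same identity, read in the other direction. The kinship between pairwise comparisons and penalization is also exploited by Lacour and Massart (2016) and Lacour, Massart and Rivoirard (2017). The decomposition of the criterion used below is classical, as are the risk bounds for its exact minimizer: see Shibata (1981), Kneip (1994) and Birgé and Massart (2001). Approximate minimizers, with a deterministic tolerance, appear in Barron, Birgé and Massart (1999). Collecting all the fluctuations in one supremum with bounded expectation is a standard device, which underlies for instance the risk hull method of Cavalier and Golubev (2006). Our contribution is to combine these ideas into a direct proof of (1.2). No result from these papers is used in it.

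## 2 Preliminaries

### 2.1 The projection estimators

Let $\mathcal M$ be either $\{1,2,\dots\}$ or $\{1,\dots,M\}$, and let $(S_m)_{m\in\mathcal M}$ be nested linear subspaces of $\mathbb L_2([0,1])$ with finite dimensions $1\le D_1<D_2<\cdots$. Choose an orthonormal system $(\varphi_i)$ whose first $D_m$ elements span $S_m$ for each $m$, and write $s_m$ for the orthogonal projection of $s$ onto $S_m$. The projection estimator on $S_m$ is

$$\hat s_m=\sum_{i\le D_m}\Big(\int\varphi_i\,dY_\varepsilon\Big)\varphi_i=s_m+\varepsilon\sum_{i\le D_m}Z_i\varphi_i,$$

where the $Z_i=\int\varphi_i\,dW$ are independent standard normal variables. Put

$$B_m=\varepsilon^{-2}\|s-s_m\|^2,\qquad V_m=\sum_{i\le D_m}Z_i^2,\qquad T_m=\varepsilon^{-1}\int(s-s_m)\,dW.$$

Then $V_m$ is $\chi^2(D_m)$ and $T_m$ is $\mathcal N(0,B_m)$. These two variables are independent, because $s-s_m$ is orthogonal to $S_m$. The normalized loss of $\hat s_m$ and the smallest risk in the family are

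$$L_m=\varepsilon^{-2}\|\hat s_m-s\|^2=B_m+V_m,\qquad R=\inf_{m\in\mathcal M}\mathbb E\big[\|\hat s_m-s\|^2\big]=\varepsilon^2\inf_{m\in\mathcal M}(B_m+D_m).\tag{2.1}$$

In particular $R\ge\varepsilon^2$.

### 2.2 A penalized criterion

Fix $\gamma>0$. Expanding the square gives

$$\varepsilon^{-2}\|\hat s_m\|^2=\varepsilon^{-2}\|s_m\|^2+2\varepsilon^{-1}\int s_m\,dW+V_m=A-B_m-2T_m+V_m,$$

where $A=\varepsilon^{-2}\|s\|^2+2\varepsilon^{-1}\int s\,dW$ does not depend on $m$. We shall work with the penalized least squares criterion shifted by $A$:

$$\Gamma_m=(1+\gamma)D_m-\varepsilon^{-2}\|\hat s_m\|^2+A=(1+\gamma)D_m-V_m+B_m+2T_m.\tag{2.2}$$

Its expectation is $B_m+\gamma D_m$. For $j<m$ we have $\|\hat s_m-\hat s_j\|^2=\|\hat s_m\|^2-\|\hat s_j\|^2$, whence

$$\Gamma_j-\Gamma_m=\varepsilon^{-2}\|\hat s_m-\hat s_j\|^2-(1+\gamma)(D_m-D_j).\tag{2.3}$$

## 3 Definition and existence of the estimator

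The following rule is Birgé's, except that the numbers $K_{m,j}$ are only required to be nonnegative.

**Definition 3.1** *Given $\gamma>0$ and numbers $K_{m,j}\ge0$ for $j<m$ in $\mathcal M$, let $\hat J$ be the smallest $j\in\mathcal M$ such that*

$$\|\hat s_j-\hat s_m\|^2\le\varepsilon^2\big[(1+\gamma)(D_m-D_j)+2K_{m,j}\big]\qquad\text{for all } m\in\mathcal M,\ m>j,\tag{3.1}$$

*and set $\tilde s=\hat s_{\hat J}$.*

The next proposition shows that $\hat J$ exists and nearly minimizes $\Gamma$. We use the convention $K_{m,m}=0$.

**Proposition 3.1** *Almost surely, $m\mapsto\Gamma_m$ has a smallest minimizer $\hat m$, the index $\hat J$ is well defined, and*

$$\hat J\le\hat m,\qquad \Gamma_{\hat J}\le\Gamma_{\hat m}+2K_{\hat m,\hat J}.\tag{3.2}$$

**Proof** If $\mathcal M$ is infinite, then $V_m/D_m\to1$ a.s., and the bound $\|\hat s_m\|\le\|s\|+\varepsilon\sqrt{V_m}$ shows that $\Gamma_m\to+\infty$. So $\hat m$ exists whether $\mathcal M$ is finite or not. By (2.3), condition (3.1) reads

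$$\Gamma_j\le\Gamma_m+2K_{m,j}\qquad\text{for all } m>j.$$

It holds for $j=\hat m$, so $\hat J$ exists and $\hat J\le\hat m$. If $\hat J<\hat m$, take $j=\hat J$ and $m=\hat m$ to obtain the second inequality in (3.2). If $\hat J=\hat m$, that inequality is trivial. ∎

## 4 The risk of the estimator

We need a single assumption.

**Assumption 4.1** *There are constants $a,b\ge0$ such that $K_{m,j}\le aD_m+b$ for all $j<m$ in $\mathcal M$.*

Since $D_m\ge1$, this is equivalent to $\sup_{j<m}K_{m,j}/D_m<+\infty$, the supremum being over all pairs, which is condition (4.18) of Birgé (2001). He assumes in addition that $\sup_m D_{m+1}/D_m<+\infty$ and that, for some weights $\lambda_m\ge0$ and some integer $p\ge2$,

$$K_{m,j}\ge\big[(1+2\gamma)\lambda_m(D_m-D_j)\big]^{1/2}+\lambda_m,\qquad\sum_m e^{-\lambda_m}<+\infty,\qquad\sum_jD_j\Big(\sum_{m>j}e^{-\lambda_m}\Big)^{1-1/p}<+\infty.$$

We use none of these further conditions, so the following statement contains his theorem.

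**Theorem 4.1** *Under Assumption 4.1, there is a constant $C$, depending only on $\gamma$, $a$ and $b$, such that for every $s\in\mathbb L_2([0,1])$ and every $\varepsilon>0$,*

$$\mathbb E\big[\|\tilde s-s\|^2\big]\le C\inf_{m\in\mathcal M}\mathbb E\big[\|\hat s_m-s\|^2\big].\tag{4.1}$$

*More precisely, let $0<\kappa<1$ and $\eta>0$ satisfy $\kappa+\eta<\gamma$. There is a constant $c$, depending only on $\gamma$, $\kappa$ and $\eta$, such that*

$$\kappa\,\mathbb E\big[\|\tilde s-s\|^2\big]\le\Big(1+\frac{2a}{\eta}\Big)\big[(1\vee\gamma)R+c\,\varepsilon^2\big]+2b\,\varepsilon^2.\tag{4.2}$$

Lepski's original threshold $K\varepsilon^2D_m$ is covered for every $K>1$: take $\gamma=K-1$ and $K_{m,j}=KD_j/2$.

## 5 Proof of Theorem 4.1

### 5.1 A pathwise inequality

Set $X_m=\kappa L_m+\eta D_m-\Gamma_m$ and $\xi=0\vee\sup_{m\in\mathcal M}X_m$, so that

$$\kappa L_m+\eta D_m\le\Gamma_m+\xi\qquad\text{for all } m\in\mathcal M.\tag{5.1}$$

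We apply in turn (5.1) at $\hat J$, then (3.2) with Assumption 4.1, then (5.1) at $\hat m$:

$$\kappa L_{\hat J}\;\le\;\Gamma_{\hat J}+\xi\;\le\;\Gamma_{\hat m}+\xi+2aD_{\hat m}+2b\;\le\;\Big(1+\frac{2a}{\eta}\Big)(\Gamma_{\hat m}+\xi)+2b.\tag{5.2}$$

### 5.2 Control of the remainder

By (2.1) and (2.2),

$$X_m=\big[(1+\kappa)V_m-(1+\gamma-\eta)D_m\big]-\big[(1-\kappa)B_m+2T_m\big],$$

and the two brackets are independent. Let $0<t\le(1-\kappa)/2$, which implies $2t(1+\kappa)<1$. The Laplace transforms of $\chi^2(D_m)$ and $\mathcal N(0,B_m)$ give

$$\mathbb E\big[e^{tX_m}\big]=\rho(t)^{D_m}\,e^{-t(1-\kappa-2t)B_m}\le\rho(t)^{D_m},\qquad\text{where }\ \rho(t)=\frac{e^{-t(1+\gamma-\eta)}}{\sqrt{1-2t(1+\kappa)}}.$$

Since $\rho(0)=1$ and $\rho'(0)=\kappa+\eta-\gamma<0$, we can fix such a $t$, depending only on $\gamma$, $\kappa$ and $\eta$, for which $\rho(t)<1$. The $D_m$ are distinct positive integers, so

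$$\mathbb E\big[e^{t\xi}\big]\le1+\sum_{m\in\mathcal M}\rho(t)^{D_m}\le\frac1{1-\rho(t)}.$$

By Jensen's inequality, $\mathbb E[\xi]\le c$ with $c=-t^{-1}\log(1-\rho(t))$.

### 5.3 End of the proof

Since $\hat m$ minimizes $\Gamma$,

$$\mathbb E[\Gamma_{\hat m}+\xi]\le\inf_{m\in\mathcal M}\mathbb E[\Gamma_m]+c=\inf_{m\in\mathcal M}(B_m+\gamma D_m)+c\le(1\vee\gamma)\,\varepsilon^{-2}R+c.$$

Taking expectations in (5.2) therefore gives (4.2). To obtain (4.1), choose $\kappa=\eta=(1\wedge\gamma)/3$ and use $\varepsilon^2\le R$. ∎

*Remark:* The two applications of (5.1) in (5.2) need not use the same pair $(\kappa,\eta)$. One may take $\kappa$ close to $1\wedge\gamma$ in the first and $\eta$ close to $\gamma$ in the second. At the cost of a larger multiple of $\varepsilon^2$, the factor of $R$ in the risk bound then comes arbitrarily close to $(\gamma\vee\gamma^{-1})(1+2a/\gamma)$. This is the form of the leading term in formulas (5.29) and (5.30) of Birgé (2001).

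## 6 Asymptotic optimality

Inequality (4.2) also gives Corollary 6.1 of Birgé (2001), again without the additional conditions listed in Section 4. His hypothesis that $s$ has infinitely many nonzero coefficients on $(\varphi_i)$ implies the one made on $s$ below.

**Corollary 6.1** *Suppose that $\mathcal M$ is infinite, that $D_m^{-1}\max_{j<m}K_{m,j}\to0$ as $m\to+\infty$, and that $s$ lies in none of the spaces $S_m$. Then*

$$\limsup_{\varepsilon\to0}\frac{\mathbb E\big[\|\tilde s-s\|^2\big]}{\inf_{m\in\mathcal M}\mathbb E\big[\|\hat s_m-s\|^2\big]}\le\gamma\vee\gamma^{-1}.$$

**Proof** For any $N$, separating the cases $m\le N$ and $m>N$ in (2.1) gives

$$\varepsilon^{-2}R\ge\big(\varepsilon^{-2}\|s-s_N\|^2\big)\wedge N.$$

Hence $\varepsilon^2/R\to0$ as $\varepsilon\to0$. For each $a>0$, Assumption 4.1 holds with some finite $b$. By (4.2), the upper limit is thus at most $\kappa^{-1}(1\vee\gamma)(1+2a/\eta)$ for every $\kappa\in(0,1\wedge\gamma)$, with $\eta=(\gamma-\kappa)/2$. Let $a\to0$ and then $\kappa\to1\wedge\gamma$. ∎

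For $\gamma=1$, the estimator therefore does asymptotically at least as well as the best member of the family.

## 7 Conclusion

For nested projection estimators, the slope $1+\gamma>1$ in (3.1) is enough to prevent overfitting. The numbers $K_{m,j}$ act only as a tolerance in the minimization of $\Gamma$, which explains why they need an upper bound but no lower bound other than zero. In particular Mallows' $C_p$, the case $\gamma=1$ and $K_{m,j}=0$, falls under Theorem 4.1 and Corollary 6.1 for any increasing sequence of dimensions. Birgé points out that it does not always meet his conditions, and he refers for it to the separate results of Shibata and of Birgé and Massart. Here one proof covers both methods.

The argument rests on the identity (2.3), hence on the quadratic loss and on nested orthogonal projections. It does not replace the usual analysis of Lepski's method for other losses, such as the pointwise or the uniform one.
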